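# NOTES ON OBLIVIOUS CROSS-MATCHING OF REPEATED CATALOGUES AND THE FOULKES–HOWE MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Cross-matching* groups the entries of several catalogues by the celestial object they come from. Khalife [12] asked whether an algorithm oblivious to the distribution of the observations can maximize the probability of a correct matching. We answer this question for a survey made of many independent, identically distributed fields, each with $n$ objects seen in $m$ catalogues. Each object has its own arbitrary law of observation, the same in all catalogues, and no true match is ever revealed. We prove that an oblivious algorithm can be optimal for every distribution, in the limit of many fields, if and only if the Foulkes–Howe map $\mathrm{Sym}^n(\mathrm{Sym}^m V)\to\mathrm{Sym}^m(\mathrm{Sym}^n V)$ is injective. The answer is therefore positive for $m\ge (n-1)^2$ and negative for $m<n$. By published computer calculations, it is positive for four objects in four catalogues and negative for five objects in five. With two catalogues, the worst-case loss of an oblivious algorithm is a factor of at least $n!/2^{n-1}$. We also prove that, to learn the best rule for matching two catalogues, $2n-1$ unlabelled catalogues per field are sufficient and $n$ are necessary.

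## 1. Introduction

Suppose a telescope visits the same part of the sky several times, and each visit produces a catalogue of detections. In a small crowded group of objects, which we call a *field*, it is unclear which detections belong together [3, 4, 21]. For two catalogues $x_1,\dots,x_n$ and $y_1,\dots,y_n$, the usual approach is to solve the assignment problem

$$\min_{\tau\in\mathfrak S_n}\ \sum_{i=1}^n J(x_i-y_{\tau(i)}). \tag{1}$$

Khalife [12] studied the existence of a best cost $J$ for a given distribution. He also asked whether an algorithm that sees only the observations can maximize the probability of success. The best rule depends on the distribution, and without true matches one cannot directly check which of two rules does better. A survey does contain many fields, however. Can the best rule be learned from them?

We use the following model, with $n,m\ge2$ and $d\ge1$ fixed. A field is a tuple $F=(F_1,\dots,F_n)$ of probability laws on $\mathbb R^d$, one per object. It produces a table of independent observations

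$$x_{ij}\sim F_i,\qquad i\in[n],\ j\in[m].$$

Catalogue $j$ is column $j$, listed in an independent uniformly random order. The model of [12] is the case $F_i=\mathcal N(\mu_i,\Sigma)$. Here the noise may have any shape and may vary between objects, and the coordinates may include fluxes or colours. We do assume that an object has the same law in every catalogue.

A *rule* for $r$ catalogues is a measurable, possibly randomized, map that splits their entries into $n$ groups with one entry per catalogue. It succeeds if the groups are the true objects. We write $\mathsf p(A,F)$ for the probability that the rule $A$ succeeds. When $F$ is drawn from a distribution $\mathcal D$, we write $\mathsf p(A,\mathcal D)$ for its average and set

$$\mathsf{OPT}_r(\mathcal D)=\sup_A\ \mathsf p(A,\mathcal D).$$

An *oblivious algorithm* does not know $\mathcal D$. It receives the $m$ unlabelled catalogues of each of $N$ independent fields drawn from $\mathcal D$. It must then match $r$ catalogues of one more independent field, where $2\le r\le m$. Let $s_N(\mathcal D)$ be its probability of success. Following the empirical Bayes viewpoint of Robbins [18], we call it *universally optimal* if

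$$\lim_{N\to\infty}s_N(\mathcal D)=\mathsf{OPT}_r(\mathcal D)\quad\text{for every }\mathcal D. \tag{2}$$

When $r=m$, each field can take the role of the last one in turn. Then $s_N$ is the expected fraction of correctly matched fields in a survey of $N+1$ fields.

Whether (2) can be achieved depends on one matrix. Let $\mathcal P$ be the set of partitions of $[nm]$ into $n$ blocks of size $m$, and $\mathcal C$ the set of partitions into $m$ blocks of size $n$. We say that $c\in\mathcal C$ and $\pi\in\mathcal P$ are *transversal*, written $c\perp\pi$, if each block of $c$ meets each block of $\pi$ exactly once. Set

$$M=(\mathbf 1_{c\perp\pi})_{c\in\mathcal C,\ \pi\in\mathcal P}. \tag{3}$$

Black and List [1] introduced this matrix to study Foulkes' conjecture on plethysm. Its kernel is trivial exactly when the canonical Foulkes–Howe map $\mathrm{Sym}^n(\mathrm{Sym}^mV)\to\mathrm{Sym}^m(\mathrm{Sym}^nV)$ is injective for $\dim V\ge\max(n,m)$; see [10, Section 2].

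Our main result, Theorem 1, states that **for $r=m$, a universally optimal algorithm exists if and only if $\ker M=0$**. With the results on $M$ given in Section 3, this yields the following cases.

| Objects | A universally optimal algorithm exists | None exists |
|---|---|---|
| $n=2,3,4$ | $m\ge n$ | $m<n$ |
| $n=5$ | $m\ge6$ | $m\le5$ |
| $n=6$ | $m\ge25$ | $m\le6$ |
| any $n$ | $m\ge(n-1)^2$ | $m<n$ |

In the positive cases, the probability of success of any rule can be estimated without bias from unlabelled data. In the negative cases, every oblivious algorithm can be held arbitrarily close to blind guessing, for infinitely many $N$, on a distribution where the best rule does better (Theorem 4). For $r=2$, the setting of Problem 1, we show that $2n-1$ catalogues per field are sufficient and $n$ are necessary (Theorem 2).

Earlier analyses of geometric matching give separation rates [6], recovery thresholds for two or more Gaussian catalogues [13, 22], and error rates for independent positions under more general noise [20]. The posterior under a known model is studied in [9]. Requirement (2) asks for the optimal probability itself, for every distribution and at every noise level. Our estimators use the method of correcting a loss by a left inverse, which comes from learning with corrupted labels [16, 19]. To our knowledge, the link between cross-matching and the matrix $M$ is new, as are the impossibility results.

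## 2. Example with two objects and two catalogues

**Notations.** Given the $m$ catalogues of a field, list their $nm$ entries in a uniformly random order $Z=(Z_1,\dots,Z_{nm})$. Let $\gamma:[nm]\to[m]$ give the catalogue of each position, and let $C\in\mathcal C$ be the partition into level sets of $\gamma$. Let $\Pi\in\mathcal P$ be the partition of the positions by object. Thus $(Z,\gamma,C)$ is observed and $\Pi$ is hidden. Each $\pi\in\mathcal P$ has $t$ transversals and each $c\in\mathcal C$ has $t'$ transversals, where

$$t=(m!)^{n-1},\qquad t'=(n!)^{m-1},\qquad |\mathcal P|\,t=|\mathcal C|\,t'.$$

For $r=m$, a blind guess succeeds with probability $1/t'$.

When $n=m=2$, both $\mathcal P$ and $\mathcal C$ consist of the three pairings of four points. One pairing is $C$, and we must choose between the other two.

**Proposition 1.** *Let $n=m=2$. For every $\mathcal D$ and every pairing $\pi$,*

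$$\mathbb P(\Pi=\pi\mid Z)=1-2\,\mathbb P(C=\pi\mid Z).$$

*It is optimal to choose, among the two admissible matchings, the one that is least likely, given $Z$, to be the division into catalogues.*

The right-hand side involves only observed quantities. The proposition follows from a symmetry that holds for all $n$ and $m$.

**Lemma 1.** *For every field, given $(Z,\Pi)$, the map $\gamma$ is uniform among the $(m!)^n$ maps that are bijective on each block of $\Pi$. In particular, $\mathbb P(C=c\mid Z,\Pi)=M_{c\Pi}/t$.*

*Proof.* Let $\beta(i,j)$ be the position of $x_{ij}$ in $Z$. The bijection $\beta$ is uniform and independent of the table $x$. Let $h$ be an independent uniform permutation of $[n]\times[m]$ that preserves each row. The entries within a row are independent and identically distributed, so $(x\circ h,\beta\circ h)$ has the same law as $(x,\beta)$. This new pair gives the same $Z$ and $\Pi$. Its catalogue numbers are assigned uniformly and independently within the blocks of $\Pi$. □

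*Proof of Proposition 1.* Any two distinct pairings are transversal, so Lemma 1 gives $\mathbb P(C=\pi\mid Z)=\frac12\mathbb P(\Pi\ne\pi\mid Z)$. The lemma also shows that, given $(Z,\gamma)$, the probability of an admissible matching $\pi$ is proportional to $\mathbb P(\Pi=\pi\mid Z)$. □

**Remark 1.** *In this example, $C$ is a complementary label in the sense of [11]. The resulting rule can beat least squares even for Gaussian noise. Take $\Sigma=\mathsf{Id}$ and a fixed difference $\mu_1-\mu_2=\delta\neq0$. Let $u$ and $v$ be the differences between the two listed entries of each catalogue. The optimal rule uses the sign of $\langle u,\delta\rangle\langle v,\delta\rangle$, whereas least squares uses the sign of $\langle u,v\rangle$. For $d\ge2$, these differ with positive probability.*

With three objects and two catalogues there are $15$ partitions in $\mathcal P$ and only $10$ in $\mathcal C$, so the relation in Lemma 1 cannot be inverted. Section 4 shows that this ambiguity occurs for actual distributions of fields.

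## 3. Existence of an optimal algorithm in the general case

A *score* assigns to each rule $A$ for $r$ catalogues a statistic $\widehat{\mathsf p}_A$, possibly randomized, of the $m$ unlabelled catalogues of a field. We require

$$\mathbb E_F[\widehat{\mathsf p}_A]=\mathsf p(A,F)\quad\text{for every field }F,\qquad |\widehat{\mathsf p}_A|\le B,$$

where $B$ depends only on $n$ and $m$.

**Theorem 1.** *Let $r=m$. The following are equivalent:*

- *(a) there is a universally optimal oblivious algorithm;*
- *(b) there is a score;*
- *(c) $\ker M=0$, that is, the Foulkes–Howe map is injective.*

**Theorem 2.** *Let $r=2$. If $m\ge2n-1$, or if $\ker M=0$, then there is a score and there is a universally optimal oblivious algorithm. If $m<n$, there is neither.*

We prove the positive parts here and the converses in Section 4.

**Lemma 2.** *Suppose there is a score. Fix rules $A_1,\dots,A_K$ and any fields $F^1,\dots,F^N$, observed independently. Let $\widehat A$ be a rule with the largest average score. With probability at least $1-\delta$,*

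$$\frac1N\sum_{l=1}^N\mathsf p(\widehat A,F^l)\ \ge\ \max_{k\le K}\frac1N\sum_{l=1}^N\mathsf p(A_k,F^l)-2B\sqrt{\frac{2\log(2K/\delta)}{N}}. \tag{4}$$

*Moreover, there is a universally optimal oblivious algorithm.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $K$ average scores are within $B\sqrt{2\log(2K/\delta)/N}$ of their means. This gives (4).

Now enumerate as $A_1,A_2,\dots$ the deterministic rules that, for some integer $k$, are constant on each dyadic cube of side $2^{-k}$ in $[-k,k)^{dnr}$ and constant outside this box. Under any Borel probability measure, a measurable map to a finite set agrees with a map of this form outside a set of arbitrarily small measure. Randomization does not increase the optimum. Hence $\sup_k\mathsf p(A_k,\mathcal D)=\mathsf{OPT}_r(\mathcal D)$ for every $\mathcal D$.

The algorithm selects the rule with the largest average score among $A_1,\dots,A_N$. For fields drawn from $\mathcal D$, the $N$ scores of $A_k$ are independent with mean $\mathsf p(A_k,\mathcal D)$. The same concentration bound, with $\delta=1/N$, gives

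$$\mathsf{OPT}_r(\mathcal D)\ge s_N(\mathcal D)\ge\max_{k\le N}\mathsf p(A_k,\mathcal D)-2B\sqrt{\frac{2\log(2N^2)}N}-\frac1N .$$

This proves (2). □

**Lemma 3.** *If $\ker M=0$, there is a score for every $r\le m$.*

*Proof.* Given $z\in(\mathbb R^d)^{nm}$ and $\pi\in\mathcal P$, draw $\gamma$ uniformly among the maps that are bijective on each block of $\pi$. Form catalogue $j$ by reading the entries with $\gamma=j$ in order of position. Let $\varphi_A(z,\pi)$ be the probability that $A$, applied to the first $r$ catalogues, returns the grouping induced by $\pi$. This function does not depend on $F$, and Lemma 1 gives $\mathsf p(A,F)=\mathbb E_F[\varphi_A(Z,\Pi)]$.

Let $L$ be a left inverse of $M/t$, and set

$$\widehat{\mathsf p}_A=\sum_{\pi\in\mathcal P}L_{\pi C}\,\varphi_A(Z,\pi).$$

By Lemma 1 again,

$$\mathbb E[\widehat{\mathsf p}_A\mid Z,\Pi]=\sum_\pi (LM/t)_{\pi\Pi}\,\varphi_A(Z,\pi)=\varphi_A(Z,\Pi).$$

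We may take $B=\max_c\sum_\pi|L_{\pi c}|$. □

For $r=2$ there is an explicit score that needs no information on $M$. It uses Doubilet's inversion on the lattice of set partitions [8].

**Lemma 4.** *If $r=2$ and $m\ge2n-1$, there is a score.*

*Proof.* Order the partitions of $[2n]$ by refinement. Let $\hat0$ be the partition into singletons, $\mathfrak m$ the Möbius function, and $\rho_0=\{\{1,2\},\dots,\{2n-1,2n\}\}$. Recall that

$$\mathfrak m(\hat0,\sigma)=\prod_{I\in\sigma}(-1)^{|I|-1}(|I|-1)!\ne0.$$

Let $\varphi_A(z_1,\dots,z_{2n})$ be the probability that $A$ succeeds when object $i$ is seen at $z_{2i-1}$ and $z_{2i}$, and the two catalogues are shuffled. For a partition $\rho$ of $[2n]$, put

$$u_\rho=\sum_{\kappa}\int\varphi_A\ dF_{\kappa(1)}\cdots dF_{\kappa(2n)},$$

where the sum is over the maps $\kappa:[2n]\to[n]$ whose partition into level sets is $\rho$. Then $u_{\rho_0}=n!\,\mathsf p(A,F)$. Also put $e_\tau=\sum_{\rho:\,\rho\wedge\tau=\hat0}u_\rho$.

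Suppose that $\tau$ has at most $m$ blocks, and assign a different catalogue to each block. Let $\widehat e_\tau$ be the sum of $\varphi_A(z)$ over all ways of filling the positions of each block with distinct entries of its catalogue. This sum is computed without labels. A filling corresponds to a map $\kappa$ that is injective on each block of $\tau$. It uses $2n$ distinct cells of the table, which are independent. Therefore $\mathbb E_F[\widehat e_\tau]=e_\tau$.

Since $\mathbf 1_{\rho\wedge\tau=\hat0}=\sum_{\sigma\le\rho\wedge\tau}\mathfrak m(\hat0,\sigma)$, we have

$$e_\tau=\sum_{\sigma\le\tau}\mathfrak m(\hat0,\sigma)\sum_{\rho\ge\sigma}u_\rho .$$

Two Möbius inversions give

$$u_{\rho_0}=\sum_\tau a_\tau e_\tau,\qquad a_\tau=\sum_{\sigma\ge\rho_0\vee\tau}\frac{\mathfrak m(\rho_0,\sigma)\,\mathfrak m(\tau,\sigma)}{\mathfrak m(\hat0,\sigma)}. \tag{5}$$

As $n\ge2$, the partition $\rho_0$ is not the largest element of the lattice, so $a_{\hat0}=\sum_{\sigma\ge\rho_0}\mathfrak m(\rho_0,\sigma)=0$. Every other $\tau$ has at most $2n-1\le m$ blocks. Hence

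$$\widehat{\mathsf p}_A=\frac1{n!}\sum_{\tau\ne\hat0}a_\tau\,\widehat e_\tau$$

is unbiased. It is bounded in terms of $n$, since $0\le\widehat e_\tau\le n^{2n}$. □

Lemmas 2–4 prove (c) ⇒ (b) ⇒ (a) in Theorem 1, and the positive part of Theorem 2.

**Remark 2.** *Let $A_p$ solve Problem 1 with $J=\|\cdot\|_p^p$, for $p=1,\dots,K$. With $2n-1$ catalogues per field, (4) selects the best exponent from unlabelled data, up to an error of order $\sqrt{\log K/N}$ for fixed $n$ and $\delta$. The true positions may be arbitrary and deterministic. The proofs also apply when success is replaced by another gain in $[0,1]$, such as the fraction of correct groups.*

It remains to decide when $\ker M=0$. The following cases are known, those with $n\ge4$ through computer calculations.

**Theorem 3** ([1, 5, 7, 14, 15])**.** *The kernel of $M$ is trivial for $2\le n\le4$ and $m\ge n$, and for $n=5$ and $m\ge6$. It is nontrivial for $n=m=5$ and for $n=m=6$.*

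The kernel is also nontrivial whenever $m<n$. Indeed, $(k!)^{1/(k-1)}$ is the geometric mean of $2,\dots,k$, which increases strictly with $k$. Hence $t<t'$ and $|\mathcal P|>|\mathcal C|$.

Brion [2] proved injectivity for $m$ large in terms of $n$, and the quadratic bound $m\ge n(n-1)$ is due to [17]. For completeness we prove a slightly smaller quadratic bound. We claim no novelty for the method, which rests on the $\mathfrak{sl}_2$ argument behind McKay's theorem [10, 14] and should be compared with [17].

**Proposition 2.** *If $m\ge(n-1)^2$, then $\ker M=0$.*

*Proof.* Let $Mw=0$. Let $V=\mathbb C^{nm}$ have basis $\xi_1,\dots,\xi_{nm}$. For $f\in\mathrm{Sym}^mV$ and an $m$-subset $I\subset[nm]$, let $f[I]$ be the coefficient of $\prod_{a\in I}\xi_a$ in $f$. Define a symmetric $n$-linear form by

$$T(f_1,\dots,f_n)=\sum_{\pi\in\mathcal P}w_\pi\sum_{(I_1,\dots,I_n)}\ \prod_{i=1}^nf_i[I_i],$$

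where the inner sum is over the orderings of the blocks of $\pi$. Evaluating $T$ on the monomials of the blocks of $\pi$ gives $w_\pi$, so it suffices to prove $T=0$.

Let $R=\prod_{j=1}^m\big(\sum_a\alpha_{ja}\xi_a\big)$ be a product of $m$ vectors. Expanding gives

$$T(R,\dots,R)=n!\sum_\gamma (Mw)_{c(\gamma)}\prod_a\alpha_{\gamma(a)a}=0,$$

where $\gamma:[nm]\to[m]$ ranges over the maps whose level sets form a partition $c(\gamma)\in\mathcal C$. Put $q=n-1$.

**Claim 1.** *For $0\le i\le q$, we have $T(f_1,\dots,f_i,R,\dots,R)=0$ for all $f_1,\dots,f_i\in\mathrm{Sym}^mV$ and all products of vectors $R=z_1^q\cdots z_i^q\,v_1\cdots v_{m-iq}$.*

The case $i=0$ was just proved. Assume the claim for some $i<q$. Fix $f_1,\dots,f_i$, and let $T'$ be the resulting form in the remaining $j+1$ arguments, where $j=q-i$. Put $k=m-(i+1)q\ge0$ and $Q=z_1^q\cdots z_i^q\,v_1\cdots v_k$.

For $y,z\in V$, every form $g$ of degree $q$ in $y,z$ is a product of $q$ vectors. Hence $T'(Qg,\dots,Qg)=0$. These forms $g$ make up a vector space, so polarization gives

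$$T'(Qy^q,Qz^q,\dots,Qz^q)=0. \tag{6}$$

Let $\Phi=T'(y^m,Qz^q,\dots,Qz^q)$, viewed as a polynomial in all the vector variables. It is homogeneous of degree $m$ in $y$, of degree $jq$ in each $z_l$, and of degree $j$ in each $v_l$. Let $D_u$ denote differentiation in $y$ in the direction $u$. Equation (6) says that

$$D_{v_k}\cdots D_{v_1}D_{z_i}^q\cdots D_{z_1}^q\,\Phi=0. \tag{7}$$

On polynomials of bidegree $(a,b)$ in $(y,u)$, the operator $D_u^e$ is injective when $a-b\ge e$. Indeed, $D_u$ is the raising operator of a locally finite $\mathfrak{sl}_2$-action in which these polynomials have weight $b-a$.

We apply this to each factor of (7). When $D_{z_l}^q$ acts, the difference of degrees is $m-(l-1)q-jq\ge q$, because $l+j\le q$ and $m\ge q^2$. When $D_{v_l}$ acts, the degree in $y$ is at least $q+1$ and the degree in $v_l$ is $j\le q$. Every factor is thus injective, and $\Phi=0$. The powers $y^m$ span $\mathrm{Sym}^mV$, which proves the claim for $i+1$, with $z_{i+1}=z$.

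For $i=q$, only one argument $R$ remains. The products allowed for it span $\mathrm{Sym}^mV$, because the powers $z^q$ span $\mathrm{Sym}^qV$. Hence $T=0$. □

## 4. Correct matching: limits of oblivious algorithms

The next result completes the proof of Theorem 1 and measures what is lost when $M$ has a kernel.

**Theorem 4.** *Let $r=m$ and suppose that $\ker M\ne0$. There is $v>(n!)^{1-m}$ such that, for every $\epsilon>0$ and every oblivious algorithm, some distribution $\mathcal D$ satisfies*

$$\mathsf{OPT}_m(\mathcal D)\ge v-\epsilon,\qquad \liminf_{N\to\infty}s_N(\mathcal D)\le(n!)^{1-m}+\epsilon .$$

*If $m<n$, one can take $v=(m!)^{1-n}$. If $n=3$ and $m=2$, one can take $v=1/2$.*

For two catalogues, the two probabilities are $2^{1-n}$ and $1/n!$. A vector in $\ker M$ does not directly give such an example. The observations of an object must be independent given the field, and most laws of $(Z,\Pi)$ do not arise in this way. Lemmas 5 and 6 deal with this constraint.

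**Notations.** In this section all laws $F_i$ are supported on a finite set $\Omega\subset\mathbb R^d$, and all measures on fields have finite support. An *outcome* is a table taken up to permutations of the rows and permutations within each row. Given the outcome, the catalogues and their true matching are obtained by dealing each row at random among the catalogues and shuffling. This step does not depend on the field.

A signed measure $\mathcal K$ on fields induces a signed measure $\Lambda\mathcal K$ on outcomes. A signed measure $\lambda$ on outcomes induces a signed measure $U\lambda$ on unlabelled catalogues. Both maps are linear and preserve total mass. We write $\|\cdot\|$ for the $\ell^1$ norm.

**Lemma 5.** *Every signed measure $\lambda$ on outcomes equals $\Lambda\mathcal K$ for some $\mathcal K$ with $\|\mathcal K\|\le\Gamma\|\lambda\|$, where $\Gamma=((2m)^m/m!)^n$ does not depend on $\Omega$.*

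*Proof.* By the polarization identity, the average of $\delta_{a_1}\otimes\dots\otimes\delta_{a_m}$ over all orderings is

$$\frac1{m!}\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}\,|I|^m\Big(\frac1{|I|}\sum_{j\in I}\delta_{a_j}\Big)^{\otimes m}.$$

The absolute values of the coefficients sum to at most $(2m)^m/m!$. Apply this to each row of an outcome, and extend linearly. □

Suppose that a bijection $\psi_X:X\to[nm]$ is given for each $nm$-subset $X\subset\Omega$. For a probability vector $w$ on $\mathcal P$, define a law $\lambda_w$ on outcomes as follows. Choose $X$ uniformly, draw $\pi$ from $w$, and use the blocks of $\psi_X^{-1}(\pi)$ as rows.

**Lemma 6.** *Let $\mathcal W$ be a finite set of probability vectors on $\mathcal P$, and let $0<\delta<1$. One can choose $\Omega$ and $(\psi_X)$ so that, for each $w\in\mathcal W$, some nonnegative measure $\mathcal E_w$ on fields satisfies $\|\Lambda\mathcal E_w-\lambda_w\|\le5\delta$.*

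*Proof.* Fix $b\ge m$ so large that

$$\theta:=\Big(\frac{b(b-1)\cdots(b-m+1)}{b^m}\Big)^n\ge1-\delta .$$

A *frame* $\mathcal B$ is a set of $n$ disjoint $b$-subsets of $\Omega$. We identify it with the field of uniform laws on these subsets, in any order. A *pattern* $P$ is an outcome without repeated points. We write $P\prec\mathcal B$ if the rows of $P$ lie in distinct members of $\mathcal B$. A frame produces a pattern with probability $\theta$, and this pattern is uniform among those with $P\prec\mathcal B$.

Choose the bijections $\psi_X$ uniformly and independently. Fix $w\in\mathcal W$. For a pattern $P$ with support $X$, put $W(P)=|\mathcal P|\,w_{\psi_X(P)}$. Then

$$0\le W(P)\le|\mathcal P|,\qquad \mathbb E[W(P)]=1,\qquad \lambda_w(P)=\frac{W(P)}{\#\text{patterns}}.$$

Define

$$\mathcal E_w(\mathcal B)=\frac{1}{\#\text{frames}}\prod_{P\prec\mathcal B}W(P),\qquad Y(P)=\operatorname*{average}_{\mathcal B\succ P}\ \prod_{P'\prec\mathcal B,\ P'\ne P}W(P').$$

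By symmetry, a uniform pattern of a uniform frame is itself uniform, and the frame is then uniform among those above it. Therefore $\Lambda\mathcal E_w$ gives each pattern $P$ the mass $\theta\lambda_w(P)Y(P)$. Its mass outside the patterns is $(1-\theta)\sum_P\lambda_w(P)Y(P)$.

Distinct patterns of one frame have distinct supports. Hence $\mathbb E[Y(P)]=1$, and $Y(P)$ is independent of $W(P)$.

Now consider two frames above $P$ that share no point outside $X$. Each $P'\ne P$ in either frame contains a point outside $X$. The two corresponding products in $Y(P)$ thus involve disjoint sets of bijections, and are independent. The fraction of pairs of frames that do share such a point is $O(1/|\Omega|)$, and the products are bounded independently of $\Omega$. So $\mathsf{Var}(Y(P))=O(1/|\Omega|)$ uniformly in $P$, and

$$\mathbb E\sum_P\lambda_w(P)\,|Y(P)-1|\longrightarrow0\qquad\text{as }|\Omega|\to\infty .$$

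As $\mathcal W$ is finite, some choice of $\Omega$ and $(\psi_X)$ makes this sum at most $\delta$ for all $w\in\mathcal W$. For that choice,

$$\|\Lambda\mathcal E_w-\lambda_w\|\le\delta+2(1-\theta)(1+\delta)\le5\delta.\qquad\square$$

*Proof of Theorem 4.* Call a probability vector $w$ on $\mathcal P$ *balanced* if $(Mw)_c=t/|\mathcal C|$ for all $c$. The uniform vector is balanced. Define

$$\mathsf{val}(w)=\frac1t\sum_{c\in\mathcal C}\ \max_{\pi\perp c}w_\pi .$$

We first prove the two inequalities of the theorem with $v=\mathsf{val}(w)$, for any balanced $w$.

Let $\mathcal W$ be the orbit of $w$ under $\mathfrak S_{nm}$. Its members are balanced and have the same value, and their average is uniform. For any choice of $(\psi_X)$, the laws $\lambda_u$, $u\in\mathcal W$, therefore have three properties.

1. The law $U\lambda_u$ does not depend on $u$, since $X$ and its division into catalogues are uniform.
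2. Under $\lambda_u$, the rule that picks the transversal of largest weight $u_\pi$ succeeds with probability $\mathsf{val}(w)$.
3. Under the average of the $\lambda_u$, all matchings are equally likely given the catalogues, so every rule succeeds with probability $1/t'$.

Apply Lemma 6. An approximation is not yet enough, since any difference between the observed laws would be detected as $N\to\infty$. To remove it, use Lemma 5 to write $\lambda_u-\Lambda\mathcal E_u=\Lambda\mathcal K_u$ with $\|\mathcal K_u\|\le5\Gamma\delta$. Let $\mathcal H=\sum_{u\in\mathcal W}|\mathcal K_u|$ and $\eta=\|\mathcal H\|$. Since $\Gamma$ does not depend on $\Omega$, we can choose $\delta$ so that $\eta\le\epsilon$. Set

$$\mathcal D_u=\frac{\mathcal E_u+\mathcal K_u+\mathcal H}{1+\eta},\qquad\text{so that}\qquad\Lambda\mathcal D_u=\frac{\lambda_u+\Lambda\mathcal H}{1+\eta}. \tag{8}$$

Each $\mathcal D_u$ is nonnegative with mass one, so it is a distribution of fields. By property 2, $\mathsf{OPT}_m(\mathcal D_u)\ge\mathsf{val}(w)-\epsilon$.

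By property 1, the first $N$ fields produce data with exactly the same law for all $u$. Given these data, the algorithm is a rule applied to an independent field. Property 3 and (8) then give, for every $N$,

$$\frac1{|\mathcal W|}\sum_{u\in\mathcal W}s_N(\mathcal D_u)\le\frac1{t'}+\epsilon .$$

So some $u$ satisfies $s_N(\mathcal D_u)\le1/t'+\epsilon$ for infinitely many $N$. It remains to find balanced vectors with the stated values.

*General case.* Take a nonzero $h\in\ker M$. Its entries sum to zero, because every column of $M$ sums to $t$. Adding a small multiple of $h$ to the uniform vector gives a balanced $w$ that is not uniform. For each $c$, the average of $w_\pi$ over $\pi\perp c$ is $1/|\mathcal P|$, and for some $c$ the maximum is strictly larger. Hence $\mathsf{val}(w)>|\mathcal C|/(t|\mathcal P|)=1/t'$.

*Case $m<n$.* The balanced vectors form the nonempty polytope $\{w\ge0: Mw=(t/|\mathcal C|)\mathbf 1\}$. A vertex $w$ has at most $|\mathcal C|$ nonzero entries. Let $k_c\ge1$ be the number of $\pi\perp c$ in its support, so that $\sum_ck_c\le t|\mathcal C|$. By convexity,

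$$\mathsf{val}(w)\ge\frac1{|\mathcal C|}\sum_c\frac1{k_c}\ge\frac1t=(m!)^{1-n}.$$

*Case $n=3$, $m=2$.* Split the $15$ edges of the complete graph on six points into five perfect matchings, and let $w$ be uniform on these. A division into two triples is crossed by nine edges, and each perfect matching contributes one or three of them. So exactly two of the five matchings are transversal to it. Thus $w$ is balanced, and $\mathsf{val}(w)=\frac14\cdot10\cdot\frac15=\frac12$. □

This proves (a) ⇒ (c), and completes the proof of Theorem 1.

**Remark 3.** *Theorem 4 remains true if the $F_i$ are required to have smooth densities. Add a small independent Gaussian noise to every observation. This cannot help an oblivious algorithm, and the rule in property 2 can first round each observation to the nearest point of $\Omega$.*

We finish the proof of Theorem 2 by showing that fewer than $n$ catalogues can conceal the parity of a matching.

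*Proof of Theorem 2, negative part.* Let $m<n$, and let $\Omega$ consist of distinct points $a_1,\dots,a_n,b_1,\dots,b_n$. For $\sigma\in\mathfrak S_n$, let $P_\sigma$ be the outcome whose row $i$ contains $a_{\sigma(i)}$ once and $b_i$ exactly $m-1$ times. Put

$$\lambda=\sum_\sigma\operatorname{sgn}(\sigma)\,\delta_{P_\sigma}.$$

Dealing the rows amounts to choosing, for each $i$, the catalogue $j(i)$ that receives $a_{\sigma(i)}$. Fix these choices. Since $m<n$, there are $i\ne i'$ with $j(i)=j(i')$. Then $\sigma$ and $\sigma\circ(i\ i')$ produce the same unordered catalogues and have opposite signs. Hence $U\lambda=0$.

By Lemma 5, $\lambda=\Lambda\mathcal K$ for some $\mathcal K$, which has total mass zero. Let $\mathcal H$ be the sum of the images of $|\mathcal K|$ under all permutations of $\Omega$. Then

$$\mathcal D_\pm=(\mathcal H\pm\mathcal K)/\|\mathcal H\|$$

are distributions of fields that give the same law to $m$ unlabelled catalogues.

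Consider the event $E$ that the first catalogue of the last field consists of all the $a_i$, and the second of all the $b_i$. Under $\mathcal D_\pm$, the probability that $E$ occurs and the true matching pairs each $a_{\sigma(i)}$ with $b_i$ is

$$\alpha\pm\beta\operatorname{sgn}(\sigma),\qquad \beta=m^{-n}/\|\mathcal H\|>0 .$$

Here $\alpha$ does not depend on $\sigma$, by the symmetry of $\mathcal H$. Given $E$, the order of the entries is independent of the true matching.

An oblivious algorithm therefore outputs an even matching, given $E$, with the same probability $\omega$ under both distributions. Replacing its answer on $E$ by an even matching gains $2\beta(1-\omega)$ under $\mathcal D_+$. Replacing it by an odd matching gains $2\beta\omega$ under $\mathcal D_-$. Thus, for every $N$,

$$\big(\mathsf{OPT}_2(\mathcal D_+)-s_N(\mathcal D_+)\big)+\big(\mathsf{OPT}_2(\mathcal D_-)-s_N(\mathcal D_-)\big)\ge2\beta .$$

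No algorithm is universally optimal, and by Lemma 2 there is no score. □

## 5. The Gaussian case

The examples of Section 4 use the freedom to choose the law of each object. In the Gaussian model of [12], two catalogues are enough for every $n$. This follows from the classical approach of estimating the mixing distribution [18].

**Proposition 3.** *Let $m=r=2$. There is an oblivious algorithm with $s_N(\mathcal D)\to\mathsf{OPT}_2(\mathcal D)$ whenever $F_i=\mathcal N(\mu_i,\Sigma)$, where $\Sigma$ is a fixed unknown positive definite matrix and $(\mu_1,\dots,\mu_n)$ has an arbitrary unknown law $G$.*

*Proof.* We may assume that $G$ is exchangeable. Let $P_{G,\Sigma}$ be the law of the two shuffled catalogues $(x,y)$. It depends continuously on $(G,\Sigma)$ for weak convergence. From a fixed countable dense set of parameters, choose $(\widehat G,\widehat\Sigma)$ to minimize, within $1/N$, the Prokhorov distance to the empirical law. Then $P_{\widehat G,\widehat\Sigma}\to P_{G,\Sigma}$ weakly, almost surely.

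Since $\sum_ix_i-\sum_iy_i\sim\mathcal N(0,2n\Sigma)$, we get $\widehat\Sigma\to\Sigma$. The first catalogue has law $G*\mathcal N(0,\Sigma)^{\otimes n}$, so dividing characteristic functions gives $\widehat G\to G$ weakly. The estimated density of the labelled table therefore converges pointwise, and in $L^1$ by Scheffé's lemma. The rule that is optimal for $(\widehat G,\widehat\Sigma)$ loses at most this $L^1$ distance. Dominated convergence concludes the proof. □

All our results keep $n$ and $m$ fixed as $N$ grows, and we do not claim a running time or a sample size polynomial in $n$. For $r=2$, Theorems 2 and 3 show that the least number of catalogues is exactly $n$ when $n\le4$. In general they leave a factor of two between the bounds. For $r=m$, Theorem 1 shows that deciding the cases missing from the table is equivalent to the classical problem of injectivity of the Foulkes–Howe map.
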